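# For Each Rough Image in Arbitrary Pose, No Linear Transform Compresses at a Better Rate Than Wavelets

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Wavelet coding is known to be optimal for the worst image in a Besov ball. It is shown here to be optimal for individual images, once their position, orientation, and size are allowed to vary. Compression rates are measured by the decay of the transform coefficients, which for an orthonormal basis is equivalent to the decay of the error. Let $1<p<\infty$ and $0<\alpha\le d(1-1/p)$. Some linear transform with uniformly bounded coefficient functionals compresses all similar copies of $f\in L^p(\mathbb R^d)$ uniformly, at the rate that corresponds to smoothness $\alpha$, if and only if $f$ is in the Besov space for which wavelets do so. The transform may be designed for $f$. For $p=2$ it is also shown that a frame which compresses every image in this Besov space at that rate attains it, for any other image, only on a null set of copies. In the plane with $p=2$, these results cover every image with an edge. Finally, a frame that improves on the wavelet rate for an edge is shown to lose an explicit power of the size on small copies of it.**

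*Index Terms*—**Image compression, wavelets, Besov spaces, optimal transforms, frames, edges.**

## I. Introduction

The rate at which wavelet coding compresses an image is governed by the smoothness of the image. DeVore, Jawerth, and Lucier [3], building on [4], made this precise. In $d$ dimensions, the $L^p$ error with $N$ coefficients decays like $N^{-\alpha/d}$, roughly speaking, exactly when the image is in the Besov space $B^\alpha_q(L^q)$, where

$$\frac1q=\frac\alpha d+\frac1p. \tag{1.1}$$

They proposed to rank algorithms by their $\alpha$ classes, the sets of images that they compress at a given rate. They then argued that wavelet methods are near optimal by means of a lower bound for the $n$-width of the Besov ball.

As they point out, this conclusion depends on accepting the Besov norm as a complete description of an image. But Besov spaces entered the theory because they are the $\alpha$ classes of wavelets. Another transform has its own classes, and is well suited to them. To remove this circularity one would like to compare transforms on a single image, with no smoothness class given in advance.

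Taken literally such a comparison is empty, since any image is a multiple of the first element of some orthonormal basis. However, the designer of a coder does not know where an object will appear, how it will be turned, or how large it will be. We call a choice of position, orientation, and size a *pose*, and we ask three questions.

1) Which images can be compressed at a given rate by *some* transform, whatever their pose?
2) Can a basis that treats all poses alike have an $\alpha$ class other than a Besov space?
3) If a transform is at least as good as wavelets in the ordering of [3], how much better can it be?

Our answers rest on one inequality. Let $f_g$ be the image $f$ in pose $g$, normalized in $L^p$, and let $Wf$ be the sequence of wavelet coefficients of $f$. Let $S_N(c)$ be the sum of the $N$ largest absolute values in a sequence $c$. Suppose that a linear transform $T$ has uniformly bounded coefficient functionals, and that one function produces, in every pose, a coefficient above a fixed threshold. We prove that

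$$S_N(Wf)\le C\sup_g S_N(Tf_g)\qquad\text{for all } f \text{ and } N. \tag{1.2}$$

No smoothness, localization, or multiscale structure is asked of $T$, and it may have any amount of redundancy.

For $1<p<\infty$ and $\alpha\le d(1-1/p)$, it follows that the answer to the first question is exactly the Besov space (Theorem 2). For orthonormal bases of $L^2$ and $\alpha\le d/2$, the answer to the second is no (Corollary 1).

The third question is more delicate, because there are orthonormal bases whose $\alpha$ class strictly contains that of wavelets. We show that, for frames of $L^2$ and $\alpha\le d/2$, every such gain is an accident of pose. For each image, it occurs only on a set of poses of measure zero (Theorem 3). This resembles Le Cam's theorem that a statistical estimator can be superefficient only on a null set.

The restriction on $\alpha$ says that $q\ge1$, and we have not been able to remove it. For $d=p=2$ it reads $\alpha\le1$. This range contains the smoothness of every image with a jump across a curve, as well as the values, about $0.3$ to $0.6$, that were measured in [3].

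The closest earlier results that we know are those of Kashin [11] and Donoho [5], who compare all orthonormal bases on a class of functions. Their lower bounds come from cubes of high dimension in the class, and concern its worst element. The poses of one planar image form only a four-parameter family.

The minimality of Besov spaces with $q=1$ among invariant spaces [6], [12] gives the inclusion opposite to the one needed here. The transforms of Frazier and Jawerth [7] and of Feichtinger and Gröchenig [6] are known to give Besov classes, but their analyzing functions are assumed to be localized like wavelets.

Curvelets [1], [8] do compress smooth edges at a better rate than wavelets. By (1.2) they cannot do so uniformly in the size of the object. Theorem 4 gives a lower bound for this loss that holds for every frame.

Our proofs use several known ideas. Lemma 1 is a form of the Calderón formula, or of the orthogonality relations in [9]. Averaging the conjugates of an operator is a classical device; see Rudin [14]. Smoothness under conjugation by a group is used to recognize pseudodifferential operators in theorems of Beals–Cordes type [15]. The last step in the proof of Theorem 3 is modeled on the proofs of Wiener's lemma by Gelfand and by Newman [13].

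Section II contains the definitions, and Section III the main theorems. In Section IV we consider edges and show by examples why the hypotheses are needed. The longer proofs are collected in the Appendix.

## II. Transforms and Their $\alpha$ Classes

### A. Poses and Sequence Spaces

We fix $d\ge1$ and $1<p<\infty$, and let $p'$ be the conjugate exponent. Functions are real valued on $\mathbb R^d$, and $\langle f,e\rangle:=\int fe$. An *image* is a compactly supported function in $L^p$.

A *pose* $g=(A,b)$ is a map $x\mapsto Ax+b$, where $A=sR$, $s=s(g)>0$, and $R$ is orthogonal. The poses form a group $G$. We give it the right Haar measure $dg:=dA\,db$, where $dA:=s^{-1}ds\,dR$ and $dR$ has total mass one. The group acts by isometries on $L^p$:

$$f_g(x):=\pi(g)f(x):=s^{-d/p}f(g^{-1}x).$$

For a bounded sequence $c$, let $c^*$ be the decreasing rearrangement of $|c|$, so that $S_N(c)=c_1^*+\dots+c_N^*$. The space $\ell^{q,\infty}$ is defined by the quasi-norm $\sup_N N^{1/q}c_N^*$. When $q>1$ we use instead the equivalent norm $\sup_N N^{1/q-1}S_N(c)$.

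The letter $Y$ denotes one of the Banach spaces $\ell^q$, $1\le q\le\infty$, or $\ell^{q,\infty}$, $1<q<\infty$. We call $q$ the *exponent* of $Y$. By the Hardy–Littlewood–Pólya inequality,

$$S_N(c)\le S_N(c')\ \text{ for all }N\quad\Longrightarrow\quad \|c\|_Y\le\|c'\|_Y. \tag{2.1}$$

We shall also use the elementary bound

$$\sum_n t_n|c_n|\le C\,S_N(c)\qquad\text{if } 0\le t_n\le C \text{ and } \sum_n t_n\le CN. \tag{2.2}$$

By (2.1) and (2.2), a matrix whose absolute row and column sums are at most $C$ has norm at most $C$ on every $Y$.

### B. Wavelet Decompositions

Let $\mathcal S_0$ be the set of Schwartz functions whose Fourier transforms have compact support not containing the origin. It is dense in $L^p$.

The *dyadic poses* of level $k\in\mathbb Z$ are the maps $x\mapsto2^{-k}(x+j)$, $j\in\mathbb Z^d$. For $k\ge0$, let $\mathcal D_k$ consist of the $2^{(k+1)d}$ dyadic poses of level $k$ with $2^{-k}j\in[-1,1)^d$.

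We use Meyer's orthogonal wavelets [12], whose $2^d-1$ generators $\psi$ belong to $\mathcal S_0$. Each $f\in L^p$ has the expansion

$$f=\sum_\lambda c_\lambda(f)\psi_\lambda,\qquad c_\lambda(f):=\langle\pi(\lambda^{-1})f,\psi\rangle,$$

and we put $Wf:=(c_\lambda(f))$. Here $\lambda$ runs over the dyadic poses and also carries the choice of $\psi$, which we suppress.

Let $\alpha>0$ and $q$ be related by (1.1). Then $Wf\in\ell^q$ if and only if $f$ is in the homogeneous Besov space with these indices. For an image, this means that $f\in B_q^\alpha(L^q)$. Moreover, by the embedding theorem for these spaces,

$$\|f\|_p\le C_r\|Wf\|_{\ell^r},\qquad 0<r<p; \tag{2.3}$$

see [4], [7], [12].

For $\gamma\in\mathcal S_0$, the function $h\mapsto\langle\gamma_h,\psi\rangle$ vanishes unless $s(h)$ lies in a compact subset of $(0,\infty)$, and it decays rapidly with the shift of $h$. Taking $h=\lambda^{-1}g\nu$, with $\nu$ a dyadic pose, we obtain

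$$\sup_\nu\sum_\lambda|c_\lambda(\gamma_{g\nu})|+\sup_\lambda\sum_\nu|c_\lambda(\gamma_{g\nu})|\le C_\gamma,\qquad g\in G. \tag{2.4}$$

In particular, wavelets treat all poses alike:

$$\|Wf_g\|_Y\le C\|Wf\|_Y,\qquad g\in G. \tag{2.5}$$

### C. General Linear Transforms

A *linear transform* is a map $Tf:=(\langle f,e_n\rangle)_n$, where $(e_n)$ is any countable bounded family in $L^{p'}$. Multiplying by a constant, we assume that $\|e_n\|_{p'}\le1$. When $p=2$, we call $T$ a *frame* if, again after normalization,

$$a\|f\|_2^2\le\|Tf\|_{\ell^2}^2\le\|f\|_2^2\qquad\text{for some } a>0 \text{ and all } f. \tag{2.6}$$

A coder based on $T$ discards the coefficients below a threshold $\epsilon$. It keeps $O(\epsilon^{-q})$ of them exactly when $Tf\in\ell^{q,\infty}$. For an orthonormal basis of $L^2$, and for wavelets in $L^p$, the best $N$-term error $a_N(f)$ satisfies

$$a_N(f)=O(N^{-\alpha/d})\iff Tf\in\ell^{q,\infty},$$

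$$\sum_{N\ge1}[N^{\alpha/d}a_N(f)]^q\frac1N<\infty\iff Tf\in\ell^q;$$

see [2]. For a general $T$ we take the conditions on the right as the definitions of its weak and strong $\alpha$ classes.

We say that $T$ *detects* $f$ if

$$\inf_{g\in G}\|Tf_g\|_{\ell^\infty}>0.$$

If this fails, then for every threshold there is a pose in which the coder discards all the coefficients of $f$. We say that $T$ *compresses $f$ in $Y$ in every pose* if it detects $f$ and $\sup_g\|Tf_g\|_Y<\infty$. We use the same words for $\ell^q$ with $q<1$.

For frames and for wavelets, when $f\ne0$ and $q<p$, detection follows from the uniform bound. Indeed, one has

$$\|c\|_{\ell^r}\le C\|c\|_{\ell^{q,\infty}}^{q/r}\|c\|_{\ell^\infty}^{1-q/r},\qquad r>q, \tag{2.7}$$

and this can be combined with (2.6) or (2.3).

## III. Optimality of Wavelets for Individual Images

### A. A Comparison of Transforms

Our first theorem bounds the wavelet coefficients of any function by its coefficients under $T$, averaged over a fixed compact set of poses.

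*Theorem 1 (Comparison):* Let $1<p<\infty$, and let the linear transform $T$ detect at least one function in $L^p$. There are a compact set $K\subset G$ and a constant $C$ such that the following statements hold for all $f\in L^p$.

1) If $k_0\ge0$ and $\Lambda$ is a set of $N$ wavelet indices from $\bigcup_{k\ge k_0}\mathcal D_k$, then

$$\sum_{\lambda\in\Lambda}|c_\lambda(f)|\le C\int_KS_N(Tf_g)\,dg+C2^{-k_0}\|f\|_p. \tag{3.1}$$

2) Inequality (1.2) holds, and for every $Y$,

$$\|Wf\|_Y\le C\sup_{g\in G}\|Tf_g\|_Y. \tag{3.2}$$

The idea is as follows. Detection supplies, at each location and scale, a functional $e_n$ that responds to a small bump placed there. Nothing else is known about $e_n$. Nevertheless, as $f$ is moved, turned, and rescaled, a suitable average of the responses of $e_n$ recovers any wavelet coefficient of $f$ at that scale. A given $e_n$ can serve only boundedly many locations and scales, and so no coefficient of $T$ is counted too often.

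### B. Compression in Every Pose

*Theorem 2 (Characterization of Besov Spaces):* Let $1<p<\infty$, let $Y$ have exponent $q<p$, and let $f\in L^p$ be nonzero. The following statements are equivalent.

1) Some linear transform, which may depend on $f$, compresses $f$ in $Y$ in every pose.
2) The wavelet transform compresses $f$ in $Y$ in every pose.
3) $Wf\in Y$.

Indeed, 1) implies 3) by (3.2), and 3) implies 2) by (2.3), (2.5), and (2.7). That 2) implies 1) is clear.

Thus the spaces $B_q^\alpha(L^q)$ with $0<\alpha\le d(1-1/p)$ can be defined without differences, derivatives, or wavelets. For example, let $d=p=2$ and $0<\alpha<1$. There is an orthonormal basis in which all poses of $f$ have $N$-term error at most $CN^{-\alpha/2}$, with one constant $C$, if and only if the wavelet error of $f$ is $O(N^{-\alpha/2})$.

Call $f$ *rough* if $Wf\notin\ell^1$. By Theorem 2, no linear transform compresses a rough $f$ in $\ell^q$ in every pose when $q\le1$. When $1<q<p$, one does so only if wavelets do. *For a rough image, therefore, no linear transform has a better rate than wavelets uniformly in the pose, with no restriction on the competing rate.*

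If $d=2$ and $p\ge2$, an image that is not rough belongs to $B^1_1(L^1)$, and hence to the Sobolev space $W^{1,1}$. So in this case every image with a jump across a curve is rough.

The second question of the Introduction has the following answer.

*Corollary 1 (Uniqueness):* Let $p=2$ and $1\le q<2$, and let $T$ be given by an orthonormal basis. If $\|Tf_g\|_{\ell^q}\le C\|Tf\|_{\ell^q}$ for all $f$ and $g$, then

$$\|Tf\|_{\ell^q}\approx\|Wf\|_{\ell^q},\qquad f\in L^2.$$

To see this, note that $T$ detects $e_1$ by (2.7). Hence (3.2) gives $\|Wf\|_{\ell^q}\le C\|Tf\|_{\ell^q}$.

For the reverse inequality, observe that the matrix of $\pi(g)$ in the basis $(e_n)$ is the transpose of the matrix of $\pi(g^{-1})$. These matrices are therefore uniformly bounded on $\ell^{q'}$, and (3.2) gives $\|Wh\|_{\ell^{q'}}\le C\|Th\|_{\ell^{q'}}$. If $h$ is a finite combination of the $e_n$, then

$$|\langle f,h\rangle|\le\|Wf\|_{\ell^q}\|Wh\|_{\ell^{q'}}\le C\|Wf\|_{\ell^q}\|Th\|_{\ell^{q'}}.$$

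Duality now yields $\|Tf\|_{\ell^q}\le C\|Wf\|_{\ell^q}$.

### C. Compression in Almost Every Pose

Theorem 2 asks for bounds that are uniform down to arbitrarily small sizes. For a frame that is at least as good as wavelets, no uniformity is needed, and any set of poses of positive measure is enough.

*Theorem 3 (Gains Occur Only on Null Sets):* Let $p=2$, and let $Y$ have exponent $q<2$. Let $T$ be a frame such that $Th\in Y$ for every image $h$ with $Wh\in Y$. If $f$ is an image with $Wf\notin Y$, then

$$Tf_g\notin Y\qquad\text{for almost every } g\in G.$$

Suppose, for instance, that the pose of an image is perturbed by a random amount, however small, whose distribution has a density. With probability one, the result is in the $\alpha$ class of such a frame if and only if it is in the $\alpha$ class of wavelets. A countable union of null sets is null. So the same is true if the coder may choose, after seeing the image, the best frame from a countable library of frames that satisfy the hypothesis.

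Theorem 1 does not suffice here, since its averages use a whole open set of poses. In the Appendix we average over the given measurable set. The result is a limit of pseudodifferential operators, and we prove an elliptic regularity theorem for it.

## IV. Applications to Image Compression

### A. The Price of Compressing Edges

In this section $d=p=2$. Let $\omega(f,t)_2:=\sup_{|y|\le t}\|f(\cdot+y)-f\|_2$. We consider bounded images for which

$$c\,t^{1/2}\le\omega(f,t)_2\le C\,t^{1/2},\qquad 0<t\le1, \tag{4.1}$$

with $c>0$. The characteristic function of a disk or of a polygon is an example. For these two the wavelet error is of order $N^{-1/2}$, which corresponds to $\alpha=1$.

*Theorem 4 (Edges and Small Objects):* Let $f$ be a bounded image that satisfies (4.1). Let $\alpha>1$ and $1/q=(\alpha+1)/2$. Let $T$ be a frame for which $\|Tf_g\|_{\ell^{q,\infty}}$ is bounded on each compact set of poses. Then for every nonzero $\gamma\in\mathcal S_0$ there is $c>0$ such that, for all large $k$,

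$$\max_{\nu\in\mathcal D_k}\|T\gamma_\nu\|_{\ell^{q,\infty}}\ge c\,2^{k(\alpha-1)/2}. \tag{4.2}$$

Moreover, there are $s_0>1$ and $c>0$ such that, for all large $k$,

$$\sup\big\{\|Tf_g\|_{\ell^{q,\infty}}:\ s_0^{-1}\le2^ks(g)\le s_0\big\}\ge c\,2^{k(\alpha-1)/2}. \tag{4.3}$$

Thus a frame that gains the factor $N^{-(\alpha-1)/2}$ on an edge loses the factor $s^{-(\alpha-1)/2}$ on some objects of size $s$.

The exponent agrees with known constructions. For $1<\alpha\le2$, the curvelets of [8] attain the rate $N^{-\alpha/2}$ on a disk, up to logarithms. They spread $\gamma_\nu$ over about $2^{k(1-1/\alpha)}$ directions. A unit vector with that many equal entries has $\ell^q$ quasi-norm $2^{k(\alpha-1)/2}$.

### B. Why the Hypotheses Are Needed

Curvelets show that Theorem 2 fails if the size is held fixed. Rotations and shifts are also needed.

*Example 1: No rotations.* Consider the $L^2$-normalized characteristic function of an interval of length $l$. At each scale $t$ it has at most two nonzero Haar coefficients, each of size at most $\min(t/l,l/t)^{1/2}$. Its coefficients are therefore bounded in every $\ell^q$, $q>0$, uniformly in the interval. The same follows for all squares with sides parallel to the axes, in the basis of all products of two univariate Haar functions. Yet these images are rough.

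*Example 2: No shifts.* Take the Haar functions of the variable $|x|^2\in(0,\infty)$, and multiply them by the trigonometric functions of the polar angle. After normalization this is an orthonormal basis of $L^2(\mathbb R^2)$. By the calculation in Example 1, the normalized disks centered at the origin have coefficients uniformly bounded in every $\ell^q$.

*Example 3: The null set in Theorem 3 need not be empty.* Start from compactly supported orthogonal wavelets that are smooth enough to have the same classes as Meyer's. For $m=1,2,\ldots$, choose disjoint blocks of $2^m$ of these wavelets, all supported in the unit square. Change the basis within each block by the orthogonal Haar matrix of order $2^m$.

Each wavelet has coefficients of $\ell^1$ norm at most $1+\sum_{i\ge1}2^{-i/2}$ in the new basis. By interpolation, the change of basis is bounded on each $Y$ of exponent $q<2$. So the new basis satisfies the hypothesis of Theorem 3.

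The normalized sum $b_m$ of the $m$th block is an element of the new basis. Let $0<\beta<1/q-1/2$. The image $\sum_m2^{-m\beta}b_m$ has geometrically decreasing coefficients in this basis. It has $2^m$ wavelet coefficients of size $2^{-m(\beta+1/2)}$ for each $m$, and these are not in $\ell^{q,\infty}$. The new basis is thus strictly better than wavelets in the ordering of [3].

Some restriction such as linearity is also necessary, since a coder that may search a dictionary of all the $f_g$ needs only one term. We do not know whether Theorems 2 and 3 remain true for $q<1$. This case includes the $L^1$ error advocated in [3]. Our proofs take averages of coefficient sequences, and $\ell^q$ is then not locally convex.

## Appendix

## Proofs of Theorems

We write $\hat f(\xi):=\int f(x)e^{-ix\cdot\xi}dx$. Polar coordinates give, for $\xi\ne0$,

$$\int F(A^T\xi)\,dA=\frac1{|S^{d-1}|}\int_{\mathbb R^d}F(\zeta)\frac{d\zeta}{|\zeta|^d}. \tag{A.1}$$

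The same formula holds with $A^{-T}$ in place of $A^T$.

*Lemma 1:* Let $\gamma,\psi\in\mathcal S_0$. There are $s_0>1$ and a function $\kappa$ on $G$ such that

$$\int_G\kappa(h)f_h\,dh=\langle f,\psi\rangle\,\gamma,\qquad f\in L^p. \tag{A.2}$$

The function $\kappa$ vanishes unless $s_0^{-1}\le s\le s_0$, and $|\kappa(A,b)|\le C_L(1+|b|)^{-L}$ for every $L$.

*Proof:* Define $\kappa$ by its Fourier transform in $b$:

$$\hat\kappa(A,\xi):=\frac{|S^{d-1}|}{(2\pi)^d}\,s^{-d/p'}\,\hat\gamma(\xi)\,\hat\psi(-A^T\xi)\,|A^T\xi|^d.$$

The support and decay properties hold because $\hat\gamma$ and $\hat\psi$ are smooth and supported in annuli.

For a Schwartz function $f$ and $h=(A,b)$, we have $\widehat{f_h}(\xi)=s^{d/p'}e^{-ib\cdot\xi}\hat f(A^T\xi)$. By (A.1), the Fourier transform of the left side of (A.2) is

$$\hat\gamma(\xi)\,(2\pi)^{-d}\int\hat f(\zeta)\hat\psi(-\zeta)\,d\zeta=\langle f,\psi\rangle\hat\gamma(\xi).$$

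Both sides of (A.2) are continuous in $f\in L^p$, which completes the proof. □

*Lemma 2:* Let $\gamma\in\mathcal S_0$. There are a compact set $K\subset G$, a constant $C$, and functions $\kappa_{\lambda\nu}\ge0$ on $G$, for $\lambda,\nu\in\mathcal D_k$ and $k\ge0$, with the following properties. First,

$$\sum_{\lambda\in\mathcal D_k}\kappa_{\lambda\nu}(g)\le C,\qquad\sum_{\nu\in\mathcal D_k}\kappa_{\lambda\nu}(g)\le C. \tag{A.3}$$

Second, for $f\in L^p$ and $\|e\|_{p'}\le1$,

$$|c_\lambda(f)|\,|\langle\gamma_\nu,e\rangle|\le2^{kd}\int_K\kappa_{\lambda\nu}(g)|\langle f_g,e\rangle|\,dg+C2^{-k(d+1)}\|f\|_p. \tag{A.4}$$

*Proof:* Let $\lambda x=2^{-k}(x+j)$ and $\nu x=2^{-k}(x+i)$. Take $\kappa$ from Lemma 1, for $\gamma$ and the wavelet $\psi$ attached to $\lambda$. Apply (A.2) to $\pi(\lambda^{-1})f$, then apply $\pi(\nu)$ and pair with $e$. This gives

$$c_\lambda(f)\langle\gamma_\nu,e\rangle=\int_G\kappa(h)\langle f_{\nu h\lambda^{-1}},e\rangle\,dh.$$

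If $g=\nu h\lambda^{-1}=(A,b)$, then $h=(A,Aj+2^kb-i)$ and $dh=2^{kd}dg$. Put

$$\kappa_{\lambda\nu}(g):=|\kappa(A,Aj+2^kb-i)|.$$

Since $s_0^{-1}\le s\le s_0$ on the support of $\kappa$, its decay gives (A.3).

Let $K$ be defined by $s_0^{-1}\le s\le s_0$ and $|b|\le(s_0+1)\sqrt d+1$. We have $|Aj-i|\le(s_0+1)\sqrt d\,2^k$. Hence, if $g\notin K$ and $\kappa(h)\ne0$, the shift of $h$ has length at least $2^k$. The integral of $|\kappa|$ over such $h$ is at most $C2^{-k(d+1)}$, and (A.4) follows. □

*Proof of Theorem 1:* The set of functions detected by $T$ is open in $L^p$, because $\|e_n\|_{p'}\le1$. So $T$ detects some $\gamma\in\mathcal S_0$. We can therefore choose $\delta>0$ and, for each dyadic pose $\nu$, an index $n(\nu)$ with

$$|\langle\gamma_\nu,e_{n(\nu)}\rangle|\ge\delta.$$

Suppose that $m$ distinct dyadic poses, of any levels, have the same index $n$. Fix $1<r<p$. Summing over these poses with suitable signs, and using (2.3) and (2.4), we find

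$$m\delta\le\Big\|\sum\pm\gamma_\nu\Big\|_p\le C\Big\|W\sum\pm\gamma_\nu\Big\|_{\ell^r}\le Cm^{1/r}.$$

Thus $m\le m_0$, where $m_0$ does not depend on $n$.

1) For $\lambda\in\Lambda$ of level $k=k(\lambda)$, apply (A.4) with $e=e_{n(\nu)}$ and average over $\nu\in\mathcal D_k$. We obtain

$$\delta|c_\lambda(f)|\le\int_K\sum_{\nu\in\mathcal D_k}\kappa_{\lambda\nu}(g)|\langle f_g,e_{n(\nu)}\rangle|\,dg+C2^{-k(d+1)}\|f\|_p.$$

Now sum over $\Lambda$. The error terms add up to at most $C2^{-k_0}\|f\|_p$. The integrand becomes $\sum_nt_n(g)|\langle f_g,e_n\rangle|$, where

$$t_n(g):=\sum_{\lambda\in\Lambda}\ \sum_{\nu\in\mathcal D_{k(\lambda)},\ n(\nu)=n}\kappa_{\lambda\nu}(g).$$

The first bound in (A.3) gives $t_n(g)\le Cm_0$, and the second gives $\sum_nt_n(g)\le CN$. Hence (2.2) proves (3.1).

2) Let $c$ be the restriction of $Wf$ to any finite set of indices, and let $D_lx:=2^{-l}x$. Then $c_\lambda(f)=c_{D_l\lambda}(f_{D_l})$. Given $k_0$, choose $l$ so large that $D_l\lambda\in\bigcup_{k\ge k_0}\mathcal D_k$ for every $\lambda$ in the finite set. By (3.1), applied to $f_{D_l}$, we have $S_N(c)\le S_N(c')$ for all $N$, where

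$$c':=C\int_K(Tf_{gD_l})^*\,dg+C2^{-k_0}\|f\|_p\,(1,0,0,\ldots).$$

By (2.1) and Minkowski's inequality,

$$\|c\|_Y\le C|K|\sup_g\|Tf_g\|_Y+C2^{-k_0}\|f\|_p.$$

The same holds with $S_N$ in place of the norm of $Y$. Let $k_0\to\infty$, and then take the supremum over the finite sets. □

*Proof of Theorem 3:* In this proof we extend all operators to complex-valued functions. Let $\mathcal B:=\{h\in L^2:Wh\in Y\}$, with norm $\|Wh\|_Y$. This is a Banach space continuously embedded in $L^2$. For an operator $V$, put

$$\|V\|_*:=\max\big(\|V\|_{L^2\to L^2},\|V\|_{\mathcal B\to\mathcal B}\big).$$

We first recall the facts that we need about pseudodifferential operators; see [10, Section 18.1] and [16, Chapter 6]. Let $S^m$ be the class of symbols with $|\partial_x^\beta\partial_\xi^\mu\sigma|\le C_{\beta\mu}(1+|\xi|)^{m-|\mu|}$, and let

$$\operatorname{Op}(\sigma)h(x):=(2\pi)^{-d}\int e^{ix\cdot\xi}\sigma(x,\xi)\hat h(\xi)\,d\xi.$$

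For $V=\operatorname{Op}(\sigma)$ with $\sigma\in S^0$, put $[V]:=\limsup_{|\xi|\to\infty}\sup_x|\sigma(x,\xi)|$.

- Modulo terms of one order lower, the symbol of a product is the product of the symbols, and the symbol of the adjoint is the complex conjugate. In particular, $[V^*]=[V]$.
- We have $[V]\le\|V\|_{L^2\to L^2}$. This is seen by applying $V$ to $e^{ix\cdot\xi_0}\phi(|\xi_0|^{1/2}(x-x_0))$, with $\phi$ a test function and $|\xi_0|\to\infty$.
- The operator $V$ is bounded on $L^2$ and on $B_1^{d/2}(L^1)$, with norms controlled by finitely many seminorms of $\sigma$.

When $Y=\ell^1$, the space $B_1^{d/2}(L^1)$ is embedded in $\mathcal B$. Conversely, multiplication by a test function $\phi$ maps $\mathcal B$ into $B_1^{d/2}(L^1)$, since the $\phi\psi_\lambda$ are bounded there. So, if the kernel of $V$ is supported in a fixed compact set, finitely many seminorms of $\sigma$ control $\|V\|_*$. By real interpolation between $\ell^1$ and $\ell^2$, this holds for every $Y$ in the theorem.

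Assume that $Tf_g\in Y$ on a set of positive measure. We must show that $f\in\mathcal B$.

The function $g\mapsto\|Tf_g\|_Y$ is lower semicontinuous, so it is bounded on some compact set $E$ with $|E|>0$. Fix a compact neighborhood $E_1$ of $E$. Fix also $\chi\in C_c^\infty$, with $0\le\chi\le1$, such that $\chi f_g=f_g$ for all $g\in E$. We write $\chi$ also for multiplication by $\chi$.

*Step 1: A sparse approximation to the frame operator.* By the hypothesis and the closed graph theorem, $T_0:=T\chi$ is bounded from $\mathcal B$ to $Y$. Hence $\|T_0\psi_\lambda\|_Y\le C$ for all $\lambda$.

Let $\tau>0$ be a number to be chosen in Step 3. Define a matrix $M$ by

$$M_{\lambda n}:=\begin{cases}\langle\chi\psi_\lambda,e_n\rangle,&\text{if }|\langle\chi\psi_\lambda,e_n\rangle|>\tau,\\0,&\text{otherwise.}\end{cases}$$

Its rows and columns have $\ell^2$ norm at most one, and therefore $\ell^1$ norm at most $1/\tau$. So $M$ is bounded on $Y$ and on $\ell^2$. Put

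$$Q:=W^*MT_0,\qquad Z:=T_0^*T_0-Q^*.$$

The function $Z\psi_\lambda$ is obtained by applying $T_0^*$ to those entries of $T_0\psi_\lambda$ whose size is at most $\tau$. Consequently,

$$\|Z\psi_\lambda\|_2\le\epsilon:=C\tau^{1-q/2}\qquad\text{for all }\lambda. \tag{A.5}$$

Now define

$$U:=\chi^4-\chi Q\chi=\chi^2(I-T^*T)\chi^2+(\chi Z\chi)^*. \tag{A.6}$$

The first expression shows that $\|U\|_*<\infty$.

For an operator $V$ on $L^2$ and $w\in L^1(G)$, let

$$V_w:=\int_Gw(g)\,\pi(g)^{-1}V\pi(g)\,dg,$$

where the integral is taken strongly in $L^2$. By (2.5) and Minkowski's inequality in $Y$,

$$\|U_w\|_*\le C\|w\|_1\|U\|_*. \tag{A.7}$$

Let $w_0:=\mathbf 1_E/|E|$ and $U_0:=U_{w_0}$. For $g\in E$ we have $Uf_g=f_g-\chi W^*MTf_g$, and the last term is bounded in $\mathcal B$ uniformly on $E$. It follows that

$$f-U_0f\in\mathcal B. \tag{A.8}$$

Call a weight $w$ *admissible* if it is a smooth probability density, supported in $E_1$ and bounded by $2/|E|$. The weight $w_0$ is an $L^1$ limit of admissible weights.

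*Step 2: Smooth averages are pseudodifferential operators.* Let $V=\chi V'\chi$, where $V'$ is any bounded operator on $L^2$. By Fourier inversion, $V=\operatorname{Op}(v)$ with

$$v(x,\xi):=e^{-ix\cdot\xi}\chi(x)\,V'(\chi e_\xi)(x),\qquad e_\xi(x):=e^{ix\cdot\xi}.$$

The map $\xi\mapsto v(\cdot,\xi)$ is smooth and bounded with values in $L^2(\operatorname{supp}\chi)$.

The symbol of $\pi(g)^{-1}V\pi(g)$ is $v(Ax+b,A^{-T}\xi)$. For admissible $w$, the symbol of $V_w$ is therefore

$$v_w(x,\xi)=\iint w(A,y-Ax)\,v(y,A^{-T}\xi)\,dy\,dA. \tag{A.9}$$

The kernel of $V_w$ is supported in $\Omega_0\times\Omega_0$, where $\Omega_0:=\bigcup_{g\in E_1}g^{-1}(\operatorname{supp}\chi)$ is compact. Formula (A.9) shows that $v_w$ is smooth.

To bound its derivatives near a point $\xi_0\ne0$, write $\xi=A_1^T\xi_0$, with $A_1$ a multiple of an orthogonal matrix. For $|\xi-\xi_0|<|\xi_0|/2$ we can choose $A_1$ to be a smooth function of $\xi/|\xi_0|$, with derivatives bounded independently of $\xi_0$. Replacing $A$ by $AA_1$ in (A.9) gives

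$$v_w(x,\xi)=\iint w(AA_1,y-AA_1x)\,v(y,A^{-T}\xi_0)\,dy\,dA.$$

All derivatives in $x$ and $\xi$ now fall on $w$, and each derivative in $\xi$ produces a factor $|\xi_0|^{-1}$. Hence $v_w\in S^0$.

*Step 3: The symbol of $U_w$ is less than one at infinity.* Take $V:=\chi Z\chi$, with symbol $v$. For $t\ge1$, consider the wavelets for which $1\le2^k\le t$ and $2^{-k}j$ is within distance one of $\operatorname{supp}\chi$. There are at most $Ct^d$ of them. Let $P_t$ be the orthogonal projection onto their span.

By Plancherel's theorem and (A.5), with $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm,

$$\int_{\mathbb R^d}\|ZP_t(\chi e_\xi)\|_2^2\,d\xi=(2\pi)^d\|ZP_t\chi\|_{HS}^2\le(2\pi)^d\|ZP_t\|_{HS}^2\le C\epsilon^2t^d.$$

We claim that, uniformly in $t$,

$$\int_{|\xi|\le t}\|(I-P_t)(\chi e_\xi)\|_2^2\,d\xi={\sum_\lambda}'\int_{|\xi|\le t}|\widehat{\chi\psi_\lambda}(\xi)|^2\,d\xi\le C,$$

where the sum is over the remaining wavelets. These are of three kinds.

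- At a level $k<0$, the sum of all the $\|\chi\psi_\lambda\|_2^2$ is at most $C2^{kd}$.
- At a level $k\ge0$, the wavelets located at distance greater than one from $\operatorname{supp}\chi$ contribute at most $C2^{-k}$, by the decay of $\psi$.
- At a level with $2^k>t$, there are at most $C2^{kd}$ other wavelets. Meyer's wavelets have $\widehat{\psi_\lambda}=0$ for $|\xi|\le2^{k+1}$, and $\hat\chi$ decays rapidly. Hence $|\widehat{\chi\psi_\lambda}(\xi)|\le C_L2^{-kL}$ for $|\xi|\le t$ and every $L$.

Summing over the levels proves the claim. We conclude that

$$\int_{|\xi|\le t}\|v(\cdot,\xi)\|_2^2\,d\xi\le C\epsilon^2t^d+C\|Z\|_{L^2\to L^2}^2.$$

By (A.9), the Cauchy–Schwarz inequality, and (A.1),

$$|v_w(x,\xi)|^2\le C\|w\|_\infty^2\,|\xi|^{-d}\int_{|\zeta|\le C|\xi|}\|v(\cdot,\zeta)\|_2^2\,d\zeta.$$

Therefore $[V_w]\le C_1\epsilon$, where $C_1$ depends neither on $\tau$ nor on the admissible weight $w$.

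By (2.6), the operator $\chi^2(I-T^*T)\chi^2$ has norm at most $1-a$ on $L^2$, and so does its average. Thus (A.6) gives $[U_w]\le1-a+C_1\epsilon$. We now fix $\tau$ so small that

$$[U_w]<\theta:=1-a/2\qquad\text{for every admissible } w. \tag{A.10}$$

*Step 4: Passage to the set $E$.* Let $\Omega$ be a closed ball whose interior contains $\Omega_0$. Let $\mathcal P^m$ consist of the operators with symbol in $S^m$ and kernel supported in $\Omega\times\Omega$. Denote by $\mathcal A$ and $\mathcal J$ the closures of $\mathcal P^0$ and $\mathcal P^{-1}$ in the norm $\|\cdot\|_*$. By the product rule for symbols, $\mathcal J$ is an ideal in $\mathcal A$, and $\mathcal A/\mathcal J$ is a commutative Banach algebra. Let $\rho$ denote the spectral radius in this quotient.

Fix an admissible $w$, and let $\sigma$ be the symbol of $U_w$. By (A.10), we can choose a smooth function $\beta(\xi)$, equal to one for large $|\xi|$, on whose support $|\sigma|\le\theta$. Let $\chi_1\in C_c^\infty(\Omega)$ equal one on $\Omega_0$. Then

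$$U_w^n-\chi_1\operatorname{Op}(\sigma^n\beta)\chi_1\in\mathcal P^{-1}.$$

Each seminorm of $\sigma^n\beta$ in $S^0$ is at most $Cn^C\theta^n$, with $C$ independent of $n$. Hence $\rho(U_w)\le\theta$.

By (A.7), the operator $U_0$ is a limit of such operators $U_w$, and so it belongs to $\mathcal A$. The spectral radius is subadditive in a commutative Banach algebra. Therefore $\rho(U_0)\le\theta+\|U_0-U_w\|_*$, and letting $w\to w_0$ gives $\rho(U_0)\le\theta<1$.

For some $n$ we thus have $\|U_0^n-J\|_*<1/2$, with $J=\operatorname{Op}(\sigma_1)\in\mathcal P^{-1}$. Take test functions $\chi_2$, equal to one on $\Omega$, and $\beta_0$, equal to one near the origin. As $t\to\infty$, the symbols $\sigma_1(x,\xi)\beta_0(\xi/t)$ converge to $\sigma_1$ in $S^0$. So the operators $\chi_2\operatorname{Op}(\sigma_1\beta_0(\xi/t))\chi_2$ converge to $J$ in $\|\cdot\|_*$. They map $L^2$ into $C_c^\infty\subset\mathcal B$. Consequently,

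$$U_0^n=J_0+H,\qquad J_0(L^2)\subset\mathcal B,\qquad\|H\|_*<1.$$

By (A.8),

$$(I-H)f=\sum_{i=0}^{n-1}U_0^i(f-U_0f)+J_0f\in\mathcal B.$$

The series $\sum_iH^i$ inverts $I-H$ both on $L^2$ and on $\mathcal B$. Hence $f\in\mathcal B$. □

*Proof of Theorem 4:* Replacing $f$ by one of its poses, we may assume that it is supported in $[-\frac12,\frac12]^2$. We also assume that $\|\gamma\|_2=1$. Splitting a sequence after its $N$ largest terms and optimizing in $N$ gives

$$\|c\|_{\ell^1}\le C\|c\|_{\ell^{q,\infty}}^{1/\alpha}\|c\|_{\ell^2}^{1-1/\alpha}. \tag{A.11}$$

*Step 1: A difference of two poses.* For $m\ge2$, choose $|y|\le2^{-m}$ so that $u:=f(\cdot+y)-f$ satisfies $\|u\|_2^2\approx2^{-m}$. The upper bound in (4.1), which holds for all $t>0$, shows that the integral of $|\hat f|^2$ over an annulus $|\xi|\approx2^l$ is at most $C2^{-l}$. Hence

$$\sum_{\lambda\text{ of level }l}c_\lambda(u)^2\le C\min(1,4^{l-m})\,2^{-l},\qquad l\in\mathbb Z.$$

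The levels with $|l-m|>L$ thus carry energy at most $C2^{-m-L}$. If $L$ is a sufficiently large fixed integer, some level $l$ with $|l-m|\le L$ must carry energy at least $c2^{-m}$. Since $f$ is bounded, $|c_\lambda(u)|\le C2^{-l}$ at that level. The sum of the $|c_\lambda(u)|$ at level $l$ is therefore at least $c>0$.

Given a large $k$, take $m:=k-L$, and let $h$ be $u$ in the pose $x\mapsto2^{l-k}x$. Then $h$ is supported in $[-\frac34,\frac34]^2$. By the decay of $\psi$, its coefficients of level $k$ outside $\mathcal D_k$ have absolute sum $o(1)$. Thus

$$\sum_{\lambda\in\mathcal D_k}|c_\lambda(h)|\ge c,\qquad\|h\|_2\le C2^{-k/2}. \tag{A.12}$$

Let $K$ be the set in Lemma 2. For $g\in K$, the function $h_g$ is a difference of two poses of $f$, taken from a compact set that does not depend on $k$. The hypothesis, (2.6), and (A.11) give

$$\|Th_g\|_{\ell^1}\le C2^{-k(1-1/\alpha)/2},\qquad g\in K. \tag{A.13}$$

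*Step 2: Selection of functionals.* Let $P:=4^{k+1}$ be the number of poses in $\mathcal D_k$, and put

$$z_{n\nu}:=|\langle\gamma_\nu,e_n\rangle|,\qquad D:=\frac1P\sum_{\nu\in\mathcal D_k}\sum_nz_{n\nu}.$$

We shall prove that

$$D\ge c\,2^{k(1-1/\alpha)/2}, \tag{A.14}$$

and so we may assume that $D<\infty$.

By (2.6), $\sum_{n,\nu}z_{n\nu}^2\ge aP$. By (2.4), $\sum_\nu z_{n\nu}^2\le C_0$ for each $n$. Call $n$ *good* if $\sum_\nu z_{n\nu}\le2C_0D/a$. At most $aP/(2C_0)$ indices are not good. Therefore

$$\sum_{n\text{ good}}\ \sum_{\nu\in\mathcal D_k}z_{n\nu}^2\ge\frac{aP}2.$$

Apply (A.4) to $h$ and $e_n$, multiply by $z_{n\nu}$, and sum over the good $n$ and over $\lambda,\nu\in\mathcal D_k$. By (A.3), we obtain

$$\frac{aP}2\sum_{\lambda\in\mathcal D_k}|c_\lambda(h)|\le C4^kD\int_K\|Th_g\|_{\ell^1}\,dg+CP^2D\,2^{-3k}\|h\|_2.$$

After division by $P$, the bounds (A.12) and (A.13) give (A.14).

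*Step 3: Conclusion.* Some $\nu\in\mathcal D_k$ has $\|T\gamma_\nu\|_{\ell^1}\ge D$, while $\|T\gamma_\nu\|_{\ell^2}\le1$. Hence (A.11) and (A.14) give (4.2).

Finally, choose $\psi\in\mathcal S_0$ with $\langle f,\psi\rangle=1$. By Lemma 1, $\gamma_\nu=\int\kappa(g)f_{\nu g}\,dg$. It follows that

$$D\le\|\kappa\|_1\sup\big\{\|Tf_g\|_{\ell^1}:\ s_0^{-1}\le2^ks(g)\le s_0\big\}.$$

Another application of (A.11) and (A.14) gives (4.3). □
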